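\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\NC}{\mathcal{NC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title[Wishart type products of dependent blocks]
{Limit moments of Wishart type products\\ of dependent blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $B$ be the product of $p$ consecutive superdiagonal blocks of large random matrices $Y_1,\ldots,Y_p$. We compute all limit moments of $BB^*$, assuming that the family $(Y_j)$ converges in $*$-moments and is asymptotically free from the projections which cut out the blocks. The matrices may coincide or be otherwise dependent. The moments are linear combinations of polynomials of Fuss-Narayana type in the asymptotic dimensions, with coefficients given by a finite formula in the joint free cumulants. This removes the independence assumption from a theorem of Lenczewski and Sa{\l}apata. For blocks of Wishart matrices we obtain a product formula for the $S$-transform, which solves the enumeration problem left open by these authors for $p\geq3$. Finally, we take square blocks of one Hermitian matrix whose diagonal blocks have a fixed, compactly supported, freely infinitely divisible limit law. In this case we find the limit, as $p\to\infty$, of the asymptotic distribution of $(BB^*)^{1/2p}$.
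\end{abstract}

\maketitle

\section{Introduction}

Products of large random matrices model multi-stage communication channels and transport in disordered media. Most exact results on their singular values require independent factors. This paper concerns a natural class of products whose factors are dependent.

Let $Y_1,\ldots,Y_p$ be $n\times n$ random matrices and let $D_1,\ldots,D_{p+1}$ be mutually orthogonal diagonal projections of ranks $n_h$, where $n_h/n\to d_h>0$. The {\it Wishart type product} built from these data is $BB^*$, where
$$
B=X_1X_2\ldots X_p,\qquad X_j=D_jY_jD_{j+1}.
$$
We are interested in its limit moments and their generating function,
$$
m_k=\lim_{n\to\infty}\frac{1}{n_1}\,\mathbb{E}\Tr (BB^*)^k,
\qquad \Psi(z)=d_1\sum_{k\geq1}m_kz^k .
$$

For independent square Gaussian blocks the $m_k$ are Fuss-Catalan numbers \cite{BBCC}, which also describe powers of one matrix with independent entries \cite{AGT}. For rectangular Gaussian blocks they are multivariate Fuss-Narayana polynomials \cite{L,LS1}; see also \cite{Mu}.

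Lenczewski and Sa{\l}apata \cite{LS} took $Y_j=Y(u_j)$ from an asymptotically free family of independent Hermitian matrices. For any labels $u_j$, they wrote $m_k$ as a weighted sum over a class $\NC(W^k)$ of noncrossing partitions. When the labels are distinct, so that the blocks are independent, they evaluated this sum in terms of generalized multivariate Fuss-Narayana polynomials \cite[Theorem 5.1]{LS}. For blocks of the same matrix they found a functional equation when $p=2$ and the dimensions are equal \cite[Lemma 7.1]{LS}. For $p\geq3$, even the number of terms in the sum was left open \cite[Remark 7.1]{LS}.

We treat all $p$ and all dimensions without any independence. Our only assumption is that the family $(Y_j)$ converges in $*$-moments and is asymptotically free from the family $(D_h)$. We show (Theorem \ref{main}) that
$$
\Psi=Q\big(z(d_1+\Psi)(d_{p+1}+\Psi);\,d_2+\Psi,\ldots,d_p+\Psi\big),
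$$
where the series $Q$ depends only on the joint free cumulants of the $Y_j$. Consequently, $d_1m_k$ is a linear combination of the polynomials
$$
P_{\bm{k},s}(d_1,\ldots,d_{p+1})=\sum_{j_1+\ldots+j_{p+1}=|\bm{k}|-s+1}\frac1s
\binom{k_1}{j_1}\ldots\binom{k_{p+1}}{j_{p+1}}d_1^{j_1}\ldots d_{p+1}^{j_{p+1}},
$$
and we give a finite formula for the coefficients. The polynomials of \cite{LS} are, up to normalization, those with $k_1=\ldots=k_{p+1}$. We also show that in the setting of \cite{LS}, if $m_1\neq0$, the $S$-transform factorizes over the runs of equal labels (Theorem \ref{factor}). Their theorem is the case of runs of length one.

Two situations allow a closed solution. The first is that of blocks of one Hermitian matrix whose even free cumulants form a geometric sequence, as they do for Wishart matrices. Here we obtain a product formula for the $S$-transform (Theorem \ref{wishart}), and we show that no other cumulant sequence gives a formula of this shape for all $p$. It follows that
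$$
|\NC(W^k)|=\frac{2^{(q-1)k+1}}{k}\sum_{j=0}^{k-1}\binom{(2p+q+1)k}{k-1-j}\binom{2pk+j+1}{j}
$$
for arbitrary labels, where $q$ is the number of indices $j$ with $u_j=u_{j+1}$. The case $q=p-1$ answers the question of \cite{LS}.

The second is that of long products of square blocks of one Hermitian matrix. We keep the compactly supported limit law of a diagonal block fixed as $p$ grows, which is possible exactly when it is freely infinitely divisible. For every nondegenerate law of this kind we determine the limit distribution of $(BB^*)^{1/2p}$ as first $n$ and then $p$ tend to infinity (Theorem \ref{long}). For independent or free factors such limits were found by Newman \cite{Ne}, Kargin \cite{K} and Tucci \cite{T}.

Our tools are free cumulants \cite{NS} and Lagrange inversion. Blocks can also be described by freeness with amalgamation \cite{BG,NSS}, and the spectrum of a single principal block was studied by related methods in \cite{BH}. The linearization method of Belinschi, Mai and Speicher \cite{BMS} gives a matrix fixed point equation for any self-adjoint polynomial in free variables, and our auxiliary system (\ref{system}) is in the same spirit. What we add is the elimination of the dimensions from the system, the resulting moment formula, and the closed solutions.

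The paper is organized as follows. Section 2 introduces the limit operators. Section 3 derives the auxiliary system, and Section 4 contains the moment formula and the factorization. Blocks of Wishart matrices are treated in Section 5. Section 6 gives examples, including the enumeration. Section 7 deals with long products.

We write $[p]=\{1,\ldots,p\}$, and $[z^k]f$ denotes a coefficient of a series $f$. The sum of the entries of a multi-index $\bm{k}$ is $|\bm{k}|$. Statements of \cite{HS} and \cite{LS} are numbered as in their arXiv versions.

\section{Operators}

Let $\tau=n^{-1}\mathbb{E}\Tr$. The projections $D_h$ are deterministic and need not add up to the identity. Throughout the paper we assume the following.
\begin{enumerate}
\item[(A)] The family $\{Y_1,\ldots,Y_p\}$ converges in joint $*$-moments under $\tau$ and is asymptotically $*$-free from the family $\{D_1,\ldots,D_{p+1}\}$.
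\end{enumerate}
For instance, (A) holds if a bounded family of deterministic matrices converging in $*$-moments is conjugated by one Haar unitary \cite[Lecture 23]{NS}.

The setting of \cite{LS} will be called the {\it labeled case}. In this case $Y_j=Y(u_j)$, where the $Y(u)$ are Hermitian and asymptotically free. The free cumulants of the limit law of $Y(u)$ are denoted by $r_m(u)$, or by $r_m$ if there is only one label.

Let $y_j$ and $E_h$ be the limits of $Y_j$ and $D_h$ in a $*$-algebra with a positive trace $\varphi$. Thus $\varphi(E_h)=d_h$. We use the alphabet $A_p=\{1,\ldots,p,p^*,\ldots,1^*\}$ and put
$$
y_{j^*}=y_j^*,\qquad x_j=E_jy_jE_{j+1},\qquad x_{j^*}=x_j^* .
$$

\begin{Definition}
We regard the letter $j$ as a step from height $j$ up to height $j+1$, and $j^*$ as the reverse step. A {\it path} is a word in which each step begins where the previous one ends. It is {\it closed} if it ends at its initial height. For a path $v=\ell_1\ldots\ell_m$ we write
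$$
\varphi(v)=\varphi(x_{\ell_1}\ldots x_{\ell_m}),\qquad
\kappa(v)=\kappa_m(y_{\ell_1},\ldots,y_{\ell_m}),
$$
where $\kappa_m$ is the joint free cumulant. For the empty path at height $h$ we set $\varphi(v)=d_h$.
\end{Definition}

By traciality, $\varphi(v)=0$ unless $v$ is closed. Moreover, $d_1m_k=\varphi(W^k)$, where $W=12\ldots pp^*\ldots2^*1^*$.

\begin{Lemma}\label{first}
For every nonempty closed path $v$,
$$
\varphi(v)=\sum\kappa(\ell_1\ldots\ell_m)\,\varphi(v_1)\ldots\varphi(v_m).
$$
The sum runs over $m\geq1$ and all factorizations $v=\ell_1v_1\ldots\ell_mv_m$ into letters $\ell_i$ and possibly empty closed paths $v_i$.
\end{Lemma}

\begin{proof}
By traciality, $\varphi(v)$ is the trace of an alternating product of $y$'s and $E$'s which begins with a $y$ and ends with an $E$. Apply the moment-cumulant formula and fix the block containing the first factor. Mixed cumulants vanish by (A), so we may assume that this block consists of factors $y_{\ell_1},\ldots,y_{\ell_m}$. Summation over the noncrossing partitions of the gap following $y_{\ell_i}$ gives $\varphi(v_i)$, which is zero unless $v_i$ is closed.
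\end{proof}

\begin{Remark}
Iterating Lemma \ref{first}, we obtain
\begin{equation}\label{sum}
m_k=\sum_{\pi}\prod_{V\in\pi}\kappa(V)\,d(V).
\end{equation}
Here $\pi$ runs over the noncrossing partitions of the positions of $W^k$ whose blocks spell closed paths. The weight $d(V)$ is the product of the $d_h$ over the final heights of all steps of $V$ except the last one.

In the labeled case, only partitions with a single label in each block contribute. They form the class $\NC(W^k)$, and (\ref{sum}) is \cite[Theorem 3.1]{LS}. Closed paths have even length, so $m_k$ is a polynomial in the dimensions and the even cumulants.
\end{Remark}

\section{Combinatorics of limit moments}

Two consecutive steps of a path meet in a valley, meet in a peak, or have the same direction. If they meet at height $h$, we give these three possibilities the weights $a_h$, $b_h$ and $e_h$, respectively.

\begin{Definition}
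The {\it transfer matrix} $C$ is indexed by $A_p$, and its only nonzero entries are
$$
C_{j^*,j}=a_j,\qquad C_{j,j^*}=b_{j+1},\qquad C_{h-1,h}=C_{h^*,(h-1)^*}=e_h,
$$
where $j\in[p]$ and $2\leq h\leq p$. For $\ell,\ell'\in A_p$ let
$$
F_{\ell,\ell'}=\sum\kappa(\ell_1\ldots\ell_m)\,C_{\ell_1,\ell_2}\ldots C_{\ell_{m-1},\ell_m}C_{\ell_m,\ell'},
$$
where we sum over $m\geq1$ and all paths $\ell_1\ldots\ell_m\ell'$ with $\ell_1=\ell$.
\end{Definition}

There are finitely many paths with a given number of valleys. Hence $F_{\ell,\ell'}$ is a formal power series in the $a_j$ whose coefficients are polynomials in the other variables. If all blocks come from one Hermitian matrix, then simply $F=\sum_m r_mC^m$.

We treat $a_1$, $b_{p+1}$ and $e_2,\ldots,e_p$ as data and consider the system
\begin{equation}\label{system}
a_h=F_{(h-1)^*,h},\qquad b_h=F_{h,(h-1)^*}\qquad(2\leq h\leq p).
\end{equation}

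\begin{Lemma}\label{unique}
Let $\mathbb{K}$ be a commutative unital complex algebra. Let $a_1\in z\mathbb{K}[[z]]$ and $b_{p+1},e_2,\ldots,e_p\in\mathbb{K}[[z]]$. Then {\rm(\ref{system})} has exactly one solution with $a_h\in z\mathbb{K}[[z]]$ and $b_h\in\mathbb{K}[[z]]$.
\end{Lemma}

\begin{proof}
A path counted by $F_{(h-1)^*,h}$ begins with a step down and ends with a step up. It therefore has a valley, and its weight is divisible by $z$. If it has just one valley, then it has no peak, and the only factor other than the $e$'s is some $a_j$ with $j<h$. If it has at least two, then the coefficient of $z^k$ in its weight involves only coefficients of orders less than $k$.

A path counted by $F_{h,(h-1)^*}$ which has no valley has a single peak, of height greater than $h$. If it has a valley, then the coefficient of $z^k$ in its weight involves the $b_j$ only through coefficients of orders less than $k$.

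Thus the system is a recursion. For $k=0,1,\ldots$ it determines the coefficients of $z^k$ in the order $a_2,\ldots,a_p,b_p,\ldots,b_2$.
\end{proof}

\begin{Definition}\label{defQ}
Solve (\ref{system}) in $\mathbb{C}[e_2,\ldots,e_p][[w]]$ with $a_1=w$ and $b_{p+1}=1$. The value of $F_{1,1}$ at this solution is denoted by $Q(w;e_2,\ldots,e_p)$.
\end{Definition}

The series $Q$ is divisible by $w$ and does not involve the dimensions.

In the paths counted by $F_{(h-1)^*,h}$, $F_{h,(h-1)^*}$ and $F_{\ell,\ell}$, the number of valleys minus the number of peaks is $1$, $-1$ and $0$, respectively. So if we multiply all $a_j$ and divide all $b_j$ by the same invertible series, the system and the values $F_{\ell,\ell}$ are preserved. By uniqueness, the solution in Lemma \ref{unique} satisfies
\begin{equation}\label{scale}
F_{1,1}=Q(a_1b_{p+1};e_2,\ldots,e_p)
\end{equation}
whenever $b_{p+1}$ is invertible.

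\begin{Lemma}\label{solve}
Put $e_h=d_h+\Psi$ for $h\in[p+1]$, and let $a_1=ze_1$ and $b_{p+1}=e_{p+1}$. Then the solution of {\rm(\ref{system})} satisfies $F_{\ell,\ell}=\Psi$ for every $\ell\in A_p$. Moreover, $b_h(0)=\varphi(x_h\ldots x_px_p^*\ldots x_h^*)$ for $2\leq h\leq p$.
\end{Lemma}

\begin{proof}
Let $\mathcal{W}(\ell,\ell')$ be the set of paths $v$ such that $v\ell'$ begins with $\ell$ and is a string of consecutive letters of $WWW\ldots$. It contains the empty path exactly when $\ell=\ell'$. Put
$$
G(\ell,\ell')=\sum_{v\in\mathcal{W}(\ell,\ell')}\varphi(v)z^{\#v},
$$
where $\#v$ is the number of letters $1^*$ in $v$. This series vanishes unless $\ell$ and $\ell'$ begin at the same height.

For each $k\geq1$, the set $\mathcal{W}(\ell,\ell)$ contains one cyclic shift of $W^k$, and it has no other nonempty elements. By traciality, $G(\ell,\ell)=e_h$ if $\ell$ begins at height $h$. Now define
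$$
a_h=G((h-1)^*,h),\qquad b_h=G(h,(h-1)^*)\qquad(2\leq h\leq p).
$$
Then $a_h$ is divisible by $z$ and $b_h$ has the stated constant term. If $\ell^+$ denotes the cyclic successor of $\ell$ in $W$, a comparison of entries gives
$$
C_{\ell,\ell'}=z^{\#\ell}\,G(\ell^+,\ell')\qquad(\ell,\ell'\in A_p).
$$

Suppose that $\ell$ and $\ell'$ begin at height $h$, and apply Lemma \ref{first} to each nonempty $v\in\mathcal{W}(\ell,\ell')$. To choose $v$ together with a factorization is the same as to choose a path $\ell_1\ldots\ell_{m+1}$ with $\ell_1=\ell$ and $\ell_{m+1}=\ell'$, and then arbitrary $v_i\in\mathcal{W}(\ell_i^+,\ell_{i+1})$. Hence
$$
G(\ell,\ell')=\delta_{\ell,\ell'}d_h+F_{\ell,\ell'}.
$$
For $\ell\neq\ell'$ this says that our series solve (\ref{system}). For $\ell=\ell'$ it says that $F_{\ell,\ell}=\Psi$.
\end{proof}

\section{Products of dependent blocks}

We can now evaluate the sum (\ref{sum}).

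\begin{Definition}
For a multi-index $\bm{k}=(k_1,\ldots,k_{p+1})$ of nonnegative integers and $s\geq1$, let
$$
P_{\bm{k},s}(d_1,\ldots,d_{p+1})=\frac1s[\lambda^{s-1}]\prod_{h=1}^{p+1}(d_h+\lambda)^{k_h}.
$$
Expanding the product gives the expression in the Introduction. The polynomial $P_{k,r}$ of \cite{LS} equals $\frac{s}{k}P_{(k,\ldots,k),s}$ with $s=k-r+1$.
\end{Definition}

We shall use Good's form of the Lagrange Inversion Theorem \cite{G}. Let $\Phi$ and the components of $\bm{F}$ be formal power series in a vector $\bm{x}$ of variables, and let $\bm{x}(t)$ be the formal solution of $\bm{x}=t\bm{F}(\bm{x})$. Then
\begin{equation}\label{good}
\Phi(\bm{x}(t))=\sum_{\bm{i}}t^{|\bm{i}|}\,[\bm{x}^{\bm{i}}]\;\Phi\,\bm{F}^{\bm{i}}\det(I-t\bm{F}'),
\end{equation}
where $\bm{F}'$ is the Jacobian matrix and $\bm{i}$ runs over multi-indices of nonnegative integers.

Below, $\bm{x}=(a_2,\ldots,a_p,b_2,\ldots,b_p)$ is a vector of indeterminates and $\bm{F}$ is the vector of right-hand sides of (\ref{system}). In $\bm{F}$ and in $F_{1,1}$ we set $a_1=w$ and $b_{p+1}=1$. For $p=1$ the vectors are empty and the determinant is $1$.

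\begin{Theorem}\label{main}
Under assumption {\rm(A)}, $\Psi$ is the unique solution in $z\mathbb{C}[[z]]$ of
\begin{equation}\label{eq}
\Psi=Q\big(z(d_1+\Psi)(d_{p+1}+\Psi);\,d_2+\Psi,\ldots,d_p+\Psi\big).
\end{equation}
The limit moments of $BB^*$ are the finite sums
\begin{equation}\label{moments}
m_k=d_1^{-1}\sum_{s=1}^{k}\;\sum_{\bm{k}=(k,k_2,\ldots,k_p,k)}c_{\bm{k},s}\,P_{\bm{k},s}(d_1,\ldots,d_{p+1}).
\end{equation}
The coefficients do not depend on the dimensions and are given by
\begin{equation}\label{coef}
c_{\bm{k},s}=\sum_{|\bm{i}|\leq pk-s}[w^ke_2^{k_2}\ldots e_p^{k_p}\bm{x}^{\bm{i}}]\;
F_{1,1}^{\,s}\,\bm{F}^{\bm{i}}\det(I-\bm{F}').
\end{equation}
\end{Theorem}

\begin{proof}
Equation (\ref{eq}) follows from Lemma \ref{solve} and (\ref{scale}). It has the form $\Psi=g(\Psi)$ with $g(\lambda)\in z\mathbb{C}[\lambda][[z]]$, so it determines the coefficients of $\Psi$ one after another.

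By Lagrange inversion, the solution of $\lambda=tg(\lambda)$ is $\sum_{s\geq1}s^{-1}t^s[\lambda^{s-1}]g(\lambda)^s$. Since $g^s$ is divisible by $z^s$, we may put $t=1$. Extracting the coefficient of $z^k$ gives (\ref{moments}) with
$$
c_{\bm{k},s}=[w^ke_2^{k_2}\ldots e_p^{k_p}]\,Q^s .
$$

To compute this number, apply (\ref{good}) over the ring $\mathbb{C}[e_2,\ldots,e_p][[w]]$ with $\Phi=F_{1,1}^{\,s}$. The system $\bm{x}=t\bm{F}(\bm{x})$ is (\ref{system}) with every cumulant multiplied by $t$. By the recursion in Lemma \ref{unique}, the coefficient of $w^k$ in $\Phi(\bm{x}(t))$ is a polynomial in $t$, and its value at $t=1$ is $[w^k]Q^s$. It remains to show that the terms of (\ref{good}) with $|\bm{i}|>pk-s$ do not contain $w^k$.

Treat the cumulants as indeterminates and assign the degrees
$$
\deg\kappa(\ell_1\ldots\ell_m)=m,\qquad \deg b_h=2(p+1-h),\qquad \deg a_h=-2(p+1-h),
$$
with $\deg e_h=\deg t=0$. In particular, $\deg w=-2p$. For a path $\ell_1\ldots\ell_m\ell'$, let $\Sigma$ be the sum of the heights of its peaks minus that of its valleys. Counting the steps up, we find that $m/2$ equals $\Sigma$, $\Sigma+h$ and $\Sigma-h$ for the paths in $F_{1,1}$, $F_{(h-1)^*,h}$ and $F_{h,(h-1)^*}$, respectively. Hence $F_{1,1}$ is homogeneous of degree $0$, and each component of $\bm{F}$ has the degree of the corresponding component of $\bm{x}$.

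Every term of (\ref{good}) therefore has degree $0$. Its coefficient of $w^k$ consists of products of cumulants of total order $2pk$. Each product has at least $s+|\bm{i}|$ factors, all of order at least two. This forces $s+|\bm{i}|\leq pk$.
\end{proof}

Independence, where it is present, splits the problem into smaller ones. If $m_1\neq0$, then $\Psi$ is invertible under composition. Thus there is a unique series $T$, with $T(0)\neq0$, such that
\begin{equation}\label{defT}
\Psi=z\,T(\Psi)\prod_{h=1}^{p+1}(d_h+\Psi).
\end{equation}
Equivalently, the $S$-transform of the asymptotic distribution of $BB^*$ satisfies $1/S(\lambda/d_1)=T(\lambda)\prod_{h\geq2}(d_h+\lambda)$. Lagrange inversion gives
\begin{equation}\label{lagr}
d_1m_k=\frac1k[\lambda^{k-1}]\,T(\lambda)^k\prod_{h=1}^{p+1}(d_h+\lambda)^k .
\end{equation}

For an interval $J=\{i,\ldots,j\}\subset[p]$, the product $X_i\ldots X_j$ is of the same type as $B$, with dimensions $d_i,\ldots,d_{j+1}$. We denote its series by $\Psi_J$, $Q_J$ and $T_J$. Note that $\Psi_J'(0)=\varphi(x_Jx_J^*)$, where $x_J=x_i\ldots x_j$. If this number were zero, traciality and the Cauchy-Schwarz inequality would give $m_1=0$. Hence every $T_J$ is defined when $m_1\neq0$.

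\begin{Theorem}\label{factor}
Assume {\rm(A)} and $m_1\neq0$. Let $[p]$ be divided into intervals $J_1,\ldots,J_c$ so that $\kappa(v)=0$ for every closed path $v$ with letters from more than one interval. Then
$$
T=T_{J_1}T_{J_2}\ldots T_{J_c}.
$$
In the labeled case, this applies to the maximal intervals on which $u_j$ is constant.
\end{Theorem}

\begin{proof}
We use the solution from Lemma \ref{solve}. By that lemma and the preceding observation, every $b_h$ is invertible.

Let $J=\{i,\ldots,j\}$ be one of the intervals. Only paths with letters from $J$ contribute to $F_{i,i}$ and to the equations (\ref{system}) with $i<h\leq j$. These equations form the system of the product $X_i\ldots X_j$, with data $a_i$, $b_{j+1}$ and $e_{i+1},\ldots,e_j$. By (\ref{scale}),
$$
\Psi=F_{i,i}=Q_J(a_ib_{j+1};e_{i+1},\ldots,e_j).
$$
On the other hand, replace $z$ by $\Psi_J^{-1}(\Psi(z))$ in equations (\ref{eq}) and (\ref{defT}) for $\Psi_J$. We get
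$$
\Psi=Q_J(w_J;e_{i+1},\ldots,e_j),\qquad\text{where}\quad
w_J=\frac{\Psi}{T_J(\Psi)\,e_{i+1}\ldots e_j}.
$$
The coefficient of $w$ in $Q_J(w;e_{i+1},\ldots,e_j)$ has constant term $\Psi_J'(0)/(d_id_{j+1})\neq0$. So $Q_J$ is injective as a function of $w\in z\mathbb{C}[[z]]$, and $a_ib_{j+1}=w_J$.

Now let $i>1$. A closed path which begins with $i$ and has letters only from $J$ must end with $i^*$. Therefore $F_{i,i}=Ma_i$ and $F_{i,(i-1)^*}=Me_i$ with the same series $M$, which gives $a_ib_i=e_i\Psi$. Multiplying the identities $a_ib_{j+1}=w_J$ over all intervals, we obtain
$$
ze_1e_{p+1}\Psi^{c-1}\prod_{l=2}^{c}e_{\min J_l}=w_{J_1}\ldots w_{J_c}.
$$
This is (\ref{defT}) with $T=T_{J_1}\ldots T_{J_c}$.

In the labeled case, a path which meets two maximal intervals meets two adjacent ones. It then carries two different labels, and its cumulant vanishes by freeness.
\end{proof}

\section{Products of Wishart blocks}

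By Theorem \ref{factor}, the labeled case reduces to blocks of a single matrix. We now solve this problem for a class of laws containing all semicircle and Marchenko-Pastur laws.

\begin{Theorem}\label{wishart}
Let all blocks come from one Hermitian matrix satisfying {\rm(A)}, with $r_{2m}=\alpha\beta^{m-1}$ for all $m\geq1$. Then $m_1=\alpha d_2\ldots d_{p+1}\prod_{h=2}^p(\alpha+\beta d_h)$. If $m_1\neq0$, then
$$
T(\lambda)=(\alpha+\beta\lambda)\prod_{h=2}^{p}\frac{(\alpha+\beta d_h+2\beta\lambda)^2}{\alpha+\beta d_h+\beta\lambda}.
$$
\end{Theorem}

\begin{proof}
By (\ref{sum}), the moments are polynomials in $\alpha$ and $\beta$. For the stated $T$, the right-hand side of (\ref{lagr}) is a rational function of $\alpha$ and $\beta$ whose denominator is a product of factors $\alpha+\beta d_h$. It is therefore enough to treat $\alpha,\beta>0$. We may also use any model with the given even cumulants.

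Let $\Gamma$ be an $n\times N$ matrix of independent centered complex Gaussian entries of variance $1/n$, where $N/n\to\theta=\alpha/\beta$. The matrix $Y=\sqrt{\beta}\,\Gamma\Gamma^*$ satisfies (A) and has limit cumulants $r_m=\theta\beta^{m/2}$, as required. Put $V_h=\Gamma^*D_h\Gamma$. Regrouping the factors gives
$$
\Tr(BB^*)^k=\beta^{pk}\Tr\,(V_1V_2\ldots V_pV_{p+1}V_p\ldots V_2)^k .
$$
The $V_h$ are built from disjoint sets of rows of $\Gamma$, so they are independent Wishart matrices. Under $N^{-1}\mathbb{E}\Tr$ they converge to free positive variables $v_h$. By traciality and the multiplicativity of the $S$-transform \cite[Lecture 18]{NS}, the $S$-transform of $v_1v_2\ldots v_{p+1}\ldots v_2$ is
\begin{equation}\label{Sprod}
S_{v_1}S_{v_2^2}\ldots S_{v_p^2}S_{v_{p+1}}.
\end{equation}

The variable $v_h$ has free cumulants $d_h\theta^{m-1}$. Let $f(t)$ be $\theta$ times its moment series without the constant term. Then
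$$
f=t(\theta+f)(d_h+f),\qquad\text{that is,}\qquad 1/S_{v_h}(\lambda/\theta)=d_h+\lambda .
$$
As in \cite[Section 7]{LS}, we split $f$ into its even part $f_0$ and its odd part $f_1$:
$$
f_0=tf_1(\theta+d_h+2f_0),\qquad f_1=t\big((\theta+f_0)(d_h+f_0)+f_1^2\big).
$$
Multiply the second equation by $t(\theta+d_h+2f_0)^2$ and use the first one. This gives
$$
f_0(\theta+d_h+f_0)=t^2(\theta+f_0)(d_h+f_0)(\theta+d_h+2f_0)^2 .
$$
As a series in $t^2$, $f_0$ is $\theta$ times the moment series of $v_h^2$. Hence
$$
\frac{1}{S_{v_h^2}(\lambda/\theta)}=(d_h+\lambda)\frac{(\theta+d_h+2\lambda)^2}{\theta+d_h+\lambda}.
$$
Finally, $\Psi(z)$ is $\theta$ times the moment series corresponding to (\ref{Sprod}), evaluated at $\beta^pz$. Therefore
$$
\Psi=\beta^pz(\theta+\Psi)\prod_{h=1}^{p+1}(d_h+\Psi)\prod_{h=2}^{p}\frac{(\theta+d_h+2\Psi)^2}{\theta+d_h+\Psi}.
$$
Since $\beta\theta=\alpha$, this gives both assertions.
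\end{proof}

In this formula each dimension appears in a separate factor. For other cumulant sequences this fails, for large $p$, already at the level of the first moment.

\begin{Proposition}
Let all blocks come from one Hermitian matrix satisfying {\rm(A)}, with $r_2\neq0$. If the polynomial $m_1$ in the dimensions is a product of polynomials in one variable each, then $r_{2m}=r_2(r_4/r_2)^{m-1}$ for all $m\leq p$.
\end{Proposition}

\begin{proof}
For $k=1$, the blocks in (\ref{sum}) spell paths $i\ldots jj^*\ldots i^*$. Thus
$$
\frac{m_1}{d_2\ldots d_{p+1}}=\sum\;\prod_{J=\{i,\ldots,j\}}r_{2|J|}\,d_{i+1}\ldots d_j,
$$
where we sum over the divisions of $[p]$ into intervals $J$. This polynomial has degree at most one in each variable. Its constant term is $r_2^p$, and the coefficient of $d_h$ is $r_2^{p-2}r_4$ for $2\leq h\leq p$. If it factorizes, it must equal $r_2^p\prod_{h=2}^p(1+r_4d_h/r_2^2)$. Comparing the coefficients of $d_2\ldots d_m$, we get $r_{2m}r_2^{p-m}=r_2^p(r_4/r_2^2)^{m-1}$.
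\end{proof}

\section{Examples}

All examples in this section belong to the labeled case. We write $\widetilde{R}_u(w)=\sum_{m\geq1}r_{2m}(u)w^m$.

\medskip
\begin{center}{\it Independent case}\end{center}

For $p=1$ the system (\ref{system}) is empty and $Q=\widetilde{R}_{u_1}$. Suppose now that $u_j\neq u_{j+1}$ for all $j<p$ and that all $r_2(u_j)$ are nonzero. Theorem \ref{factor} gives
$$
T(\lambda)=\prod_{j=1}^p\frac{\lambda}{\widetilde{R}_{u_j}^{-1}(\lambda)},
$$
with inverses taken under composition. Then (\ref{defT}) and (\ref{lagr}) become Lemma 5.2 and Theorem 5.1 of \cite{LS}.

\medskip
\begin{center}{\it Two blocks of one matrix}\end{center}

Let $p=2$ and $u_1=u_2$, with arbitrary cumulants and dimensions. Rescale the solution of Lemma \ref{solve} so that $b_3=1$ and $a_1=w=z(d_1+\Psi)(d_3+\Psi)$. On the letters $2,1^*$ the matrix $F$ agrees with $\widetilde{R}(C^2)$, so
$$
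\begin{pmatrix}\Psi&b_2\\ a_2&\Psi\end{pmatrix}
=\widetilde{R}\begin{pmatrix}a_2&e_2\\ we_2&wb_2\end{pmatrix}.
$$
The off-diagonal entries of a power of a $2\times2$ matrix are a common multiple of those of the matrix. Hence $a_2=wb_2$. Passing to eigenvalues, we get
$$
\Psi+tb_2=\widetilde{R}\big(t(d_2+\Psi+tb_2)\big)\qquad\text{for } t=\pm\sqrt{w}.
$$
So if $f(t)$ is the solution of $f=\widetilde{R}(t(d_2+f))$, then
$$
\Psi=\tfrac12\big(f(\sqrt{w})+f(-\sqrt{w})\big).
$$
This extends \cite[Lemma 7.1]{LS} to rectangular blocks.

\medskip
\begin{center}{\it Wishart case}\end{center}

Theorems \ref{factor} and \ref{wishart} together cover blocks of Wishart matrices with any pattern of labels. A suitable normalization turns the moments into cardinalities.

\begin{Corollary}
Let $u_1,\ldots,u_p$ be arbitrary labels and let $q$ be the number of indices $j$ with $u_j=u_{j+1}$. The series $\psi=\sum_{k\geq1}|\NC(W^k)|z^k$ satisfies
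\begin{equation}\label{count}
\psi(2+\psi)^q=4^qz(1+\psi)^{2p+q+1},
\end{equation}
and
$$
|\NC(W^k)|=\frac{2^{(q-1)k+1}}{k}\sum_{j=0}^{k-1}\binom{(2p+q+1)k}{k-1-j}\binom{2pk+j+1}{j}.
$$
\end{Corollary}

\begin{proof}
Take all $d_h$ equal to $d=1/(p+1)$, and let the $Y(u)$ be independent Wishart matrices with $r_m(u)=d^{1-m}$. Every partition in $\NC(W^k)$ then has weight $1$ in (\ref{sum}), so $\Psi=d\psi$.

There are $p-q$ maximal intervals $J$ with a constant label. For each of them, Theorem \ref{wishart} with $\alpha=d^{-1}$ and $\beta=d^{-2}$ gives
$$
T_J(d\psi)=d^{-|J|}(1+\psi)\left(\frac{4(1+\psi)^2}{2+\psi}\right)^{|J|-1}.
$$
Equation (\ref{count}) now follows from Theorem \ref{factor}. By Lagrange inversion and the substitution $\lambda=2t/(1-t)$ in the residue at zero,
\begin{align*}
|\NC(W^k)|&=\frac{4^{qk}}{k}\operatorname{Res}\frac{(1+\lambda)^{(2p+q+1)k}}{\lambda^k(2+\lambda)^{qk}}\,d\lambda\\
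&=\frac{2^{(q-1)k+1}}{k}\,[t^{k-1}]\,\frac{(1+t)^{(2p+q+1)k}}{(1-t)^{2pk+2}}.
\end{align*}
Expanding the last fraction gives the formula.
\end{proof}

\begin{Example}
For one label and $p=2$ we get $2,22,340,\ldots$, in agreement with \cite[Corollary 7.1]{LS}. For one label and $p=3$ we get $4,128,5872,\ldots$.
\end{Example}

\begin{Remark}
It was suggested in \cite[Remark 7.1]{LS} that Raney numbers no longer suffice for $p\geq3$, and this is correct. In the notation of that paper, the series $M=\sum_{k\geq0}c^kR_k(s,r)z^k$, where $c,r,s>0$, is characterized by
$$
cz=M^{-s/r}-M^{-(s+1)/r}.
$$
For $M=1+\psi$, equation (\ref{count}) reads $4^qz=(M-1)(M+1)^qM^{-2p-q-1}$. If $q\geq2$, the right-hand side contains at least three distinct powers of $M$. Distinct powers are linearly independent, so our numbers are not rescaled Raney numbers. If $q=1$, they equal $4^kR_k(p,1/2)$.
\end{Remark}

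\section{Long products}

In this section all blocks come from one Hermitian matrix, and $d_h=d=1/(p+1)$ for all $h$. We fix a compactly supported law $\eta$, not a point mass, with free cumulants $\rho_m$. We require that each diagonal block has limit law $\eta$. By the compression formula \cite[Lecture 14]{NS}, this means that
\begin{equation}\label{norm}
r_m=d^{1-m}\rho_m .
\end{equation}
These are the cumulants of a dilation of $\eta^{\boxplus d}$. So such matrices exist for all $p$ exactly when $\eta$ is freely infinitely divisible. We assume this. Then $\rho_{m+2}=\int t^m\,d\sigma(t)$ for $m\geq0$, where $\sigma$ is a nonzero finite positive measure with compact support \cite[Lecture 13]{NS}.

\begin{Definition}
For $\omega=\xi+i\zeta\neq0$ put
$$
U(\omega)=\int\frac{d\sigma(t)}{|\omega^2-t^2|},\qquad
\mathcal{S}=\{\omega:\ \xi>0,\ \zeta\geq0,\ U(\omega)\leq1\}.
$$
Whenever $U(\omega)<\infty$, let
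\begin{align*}
K(\omega)&=1-\int\frac{t^2+|\omega^2-t^2|-|\omega|^2}{t^2+|\omega^2-t^2|+|\omega|^2}\,\frac{d\sigma(t)}{|\omega^2-t^2|},\\
H(\omega)&=\xi K(\omega)+i\zeta(1-U(\omega)).
\end{align*}
\end{Definition}

The first fraction in $K$ lies in $[0,1]$, so $1-U\leq K\leq1$. The role of $\mathcal{S}$ and $H$ is modeled on Biane's analysis of free convolution with a semicircle law \cite{Bi}. Let $\varpi$ be the measure $d\sigma(t)\,d\phi/2\pi$ on $\mathbb{R}\times[0,2\pi]$, and write
$$
\widehat{\omega}=\begin{pmatrix}i\zeta&\xi\\ \xi&i\zeta\end{pmatrix},\qquad
N_\phi=\begin{pmatrix}0&e^{i\phi}\\ e^{-i\phi}&0\end{pmatrix}.
$$

\begin{Lemma}\label{H}
If $\omega\in\mathcal{S}$ or $\zeta>0$, then
\begin{equation}\label{hat}
\widehat{H(\omega)}=\widehat{\omega}+\int N_\phi(\widehat{\omega}-tN_\phi)^{-1}N_\phi\,d\varpi .
\end{equation}
The map $H$ is injective on $\mathcal{S}$. If $\omega_j\in\mathcal{S}$ and $H(\omega_j)\to\lambda>0$, then $\omega_j$ converges to a point $\omega\in\mathcal{S}$ with $H(\omega)=\lambda$.
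\end{Lemma}

\begin{proof}
Put $\Delta=|\omega|^2+t^2-2\xi t\cos\phi$. The matrix $\widehat{\omega}-tN_\phi$ is $\sqrt{\Delta}$ times a unitary, and
$$
N_\phi(\widehat{\omega}-tN_\phi)^{-1}N_\phi=\Delta^{-1}(-i\zeta I+\xi N_{2\phi}-tN_\phi).
$$
For $t^2\neq\omega^2$, which holds $\sigma$-almost everywhere, the Poisson kernel gives
$$
\int_0^{2\pi}\frac{e^{ik\phi}}{\Delta}\frac{d\phi}{2\pi}=\frac{\gamma^{|k|}}{|\omega^2-t^2|},
\qquad \gamma=\frac{2\xi t}{|\omega|^2+t^2+|\omega^2-t^2|}.
$$
Together with $4\xi^2t^2=(|\omega|^2+t^2)^2-|\omega^2-t^2|^2$, this proves (\ref{hat}). It also shows that $\int\Delta^{-1}d\varpi=U(\omega)$, so the integral in (\ref{hat}) converges absolutely.

Suppose that $H(\omega_1)=H(\omega_2)$ for distinct $\omega_1,\omega_2\in\mathcal{S}$. By (\ref{hat}) and the resolvent identity,
$$
\widehat{\omega}_1-\widehat{\omega}_2=\int N_\phi(\widehat{\omega}_1-tN_\phi)^{-1}(\widehat{\omega}_1-\widehat{\omega}_2)(\widehat{\omega}_2-tN_\phi)^{-1}N_\phi\,d\varpi .
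$$
Taking norms, we get
$$
1\leq\int(\Delta_1\Delta_2)^{-1/2}d\varpi\leq\tfrac12\big(U(\omega_1)+U(\omega_2)\big)\leq1 .
$$
Hence $\Delta_1=\Delta_2$ almost everywhere, and in particular $|\omega_1|=|\omega_2|$. If $\sigma$ is not concentrated at $0$, the coefficients of $\cos\phi$ give $\xi_1=\xi_2$. If it is, then $K=1$, and $\xi_1=\xi_2$ follows from $H(\omega_1)=H(\omega_2)$. In both cases $\omega_1=\omega_2$, a contradiction.

The integrand in $K$ is bounded by $2/|\omega|^2$, so $K$ is continuous on $\mathcal{S}$ by dominated convergence. The function $U$ is bounded on $\mathcal{S}$ and continuous where $\zeta>0$. Thus $H$ is continuous on $\mathcal{S}$. Moreover, $\xi\geq\operatorname{Re}H(\omega)$ on $\mathcal{S}$. For large $|\omega|$ we have $U\leq1/2$, whence $|H(\omega)|\geq|\omega|/2$. So if $H(\omega_j)\to\lambda>0$, the sequence $\omega_j$ is bounded and its limit points have $\xi\geq\lambda$. They belong to $\mathcal{S}$ by Fatou's lemma and are mapped to $\lambda$. By injectivity there is only one of them.
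\end{proof}

Let $Z$ belong to a von Neumann algebra with a faithful normal tracial state $\tr$. Its Brown measure $\mu_Z$ is the probability measure on $\mathbb{C}$ with $\tr\log|\lambda-Z|=\int\log|\lambda-w|\,d\mu_Z(w)$ for all $\lambda\in\mathbb{C}$. Haagerup and Schultz \cite[Theorem 2.2]{HS} proved that the distribution of $((Z^*)^pZ^p)^{1/2p}$ converges weakly to the image of $\mu_Z$ under $w\mapsto|w|$. They work in a ${\rm II}_1$ factor, into which any such algebra embeds.

\begin{Theorem}\label{long}
Let $\eta$ be compactly supported, freely infinitely divisible and not a point mass. Let $\mu_p$ be the asymptotic distribution of $BB^*$ for $p$ square blocks of one Hermitian matrix satisfying {\rm(A)} and {\rm(\ref{norm})}. For each $\lambda>0$ there is exactly one $\omega(\lambda)\in\mathcal{S}$ with $H(\omega(\lambda))=\lambda$. As $p\to\infty$, the image of $\mu_p$ under $x\mapsto x^{1/2p}$ converges weakly to the law $\Lambda$ given by
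$$
\Lambda([0,\lambda])=\lambda\operatorname{Re}\frac{1}{\omega(\lambda)},\qquad\lambda>0 .
$$
\end{Theorem}

\begin{proof}
{\it Reduction to one operator.} On the full Fock space over $L^2(\varpi)$, let
$$
Z=l(e^{i\phi})+l(e^{-i\phi})^*+g(te^{i\phi}),
$$
where $l$ denotes a creation operator and $g$ the gauge operator of multiplication by a function. Write $Z_{1}=Z$ and $Z_{-1}=Z^*$. By \cite[Proposition 13.5]{NS}, $Z$ is centered in the vacuum state and
\begin{equation}\label{cumZ}
\kappa_m(Z_{\epsilon_1},\ldots,Z_{\epsilon_m})=\int t^{m-2}e^{i(\epsilon_1+\ldots+\epsilon_m)\phi}\,d\varpi\qquad(m\geq2).
\end{equation}
This equals $\rho_m$ if $\sum\epsilon_i=0$, and it vanishes otherwise. The cumulants are cyclically invariant, so the vacuum state is a trace on the algebra generated by $Z$ and $Z^*$. In its GNS representation it becomes a faithful normal trace $\tr$. The $*$-distribution of $Z$ is invariant under multiplication of $Z$ by scalars of modulus one.

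For a path $v$, let $Z_v$ be the product obtained by writing $Z$ for each step up and $Z^*$ for each step down. Then $\tr Z_v=0$ unless $v$ is closed. For closed $v$, the moment-cumulant formula gives
$$
\tr Z_v=\sum\rho_m\tr Z_{v_1}\ldots\tr Z_{v_m},
$$
with the same factorizations as in Lemma \ref{first}. By that lemma and (\ref{norm}), the numbers $\varphi(v)/d$ satisfy the same recursion, with the same value $1$ at the empty path. Hence $\mu_p$ is the distribution of $Z^p(Z^*)^p$, and so of $(Z^*)^pZ^p$. By the theorem of Haagerup and Schultz, it remains to compute $\mu_Z(\{|w|\leq\lambda\})$.

\smallskip
{\it The resolvent.} We use the Hermitian reduction method \cite{BSS}. For $M\in M_2(\mathbb{C})$ with $\operatorname{Im}M>0$, put
$$
\mathcal{G}=({\rm id}\otimes\tr)\left(M-\begin{pmatrix}0&Z\\ Z^*&0\end{pmatrix}\right)^{-1}.
$$
If $\|M^{-1}\|$ is small, expand the resolvent and fix the block of the first factor once more. By (\ref{cumZ}), this gives $M\mathcal{G}=I+\sum_{m\geq2}\int t^{m-2}(N_\phi\mathcal{G})^m d\varpi$, or
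\begin{equation}\label{dyson}
M=\mathcal{G}^{-1}+\int N_\phi(\mathcal{G}^{-1}-tN_\phi)^{-1}N_\phi\,d\varpi .
\end{equation}
Since $\operatorname{Im}\mathcal{G}^{-1}>0$ whenever $\operatorname{Im}M>0$, both sides are analytic on this connected set. Thus (\ref{dyson}) holds on all of it.

For $\varepsilon>0$, the function $L_\varepsilon(\lambda)=\frac12\tr\log(|\lambda-Z|^2+\varepsilon^2)$ on $\mathbb{C}$ is radial. Take $\lambda>0$ and $M=\widehat{\lambda+i\varepsilon}$. Both diagonal entries of $\mathcal{G}$ equal $-is$, where $s=\varepsilon\tr(|\lambda-Z|^2+\varepsilon^2)^{-1}>0$. The off-diagonal entries are $2\partial_{\bar\lambda}L_\varepsilon$ and $2\partial_\lambda L_\varepsilon$, and both equal the radial derivative $L_\varepsilon'(\lambda)$. Therefore $\mathcal{G}^{-1}=\widehat{\omega}_\varepsilon$, where
$$
\omega_\varepsilon=\xi+i\zeta=\frac{1}{L_\varepsilon'(\lambda)-is},\qquad\zeta>0 .
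$$
By (\ref{hat}) and (\ref{dyson}), $H(\omega_\varepsilon)=\lambda+i\varepsilon$. It follows in turn that $U(\omega_\varepsilon)<1$, that $K(\omega_\varepsilon)>0$, and that $\xi\geq\lambda$. In particular, $\omega_\varepsilon\in\mathcal{S}$.

\smallskip
{\it The limit $\varepsilon\to0$.} By Lemma \ref{H}, $\omega_\varepsilon$ converges to the unique $\omega(\lambda)\in\mathcal{S}$ with $H(\omega(\lambda))=\lambda$. The same lemma shows that $\omega(\lambda)$ is continuous in $\lambda$. Hence
$$
L_\varepsilon'(\lambda)=\operatorname{Re}\frac{1}{\omega_\varepsilon}\longrightarrow\operatorname{Re}\frac{1}{\omega(\lambda)},
\qquad 0\leq L_\varepsilon'(\lambda)\leq\frac1\lambda .
$$
Since $\mu_Z$ is rotation invariant, $L_\varepsilon(\lambda)$ decreases to $\int\log\max(\lambda,|w|)\,d\mu_Z(w)$. For $0<\lambda_1<\lambda_2$, dominated convergence now yields
$$
\int_{\lambda_1}^{\lambda_2}\operatorname{Re}\frac{1}{\omega(\lambda)}\,d\lambda
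=\int_{\lambda_1}^{\lambda_2}\mu_Z(\{|w|\leq\lambda\})\,\frac{d\lambda}{\lambda}.
$$
Both integrands are right-continuous, so they agree everywhere.
\end{proof}

\begin{Example}
If $\eta$ is the standard semicircle law, then $\sigma=\delta_0$ and $K=1$. For $\lambda\leq1$ we have $\omega(\lambda)=\lambda+i\sqrt{1-\lambda^2}$, so $\Lambda([0,\lambda])=\lambda^2$. This is Newman's triangle law \cite{Ne}.

If $\eta$ is the standard Marchenko-Pastur law, then $\sigma=\delta_1$. On the curve $|\omega^2-1|=1$ put $y=|\omega|^2/2$. Then $\xi^2=y(1+y)$ and $K=2y/(1+y)$, so
$$
\Lambda([0,\lambda])=y\qquad\text{for}\qquad\lambda^2=\frac{4y^3}{1+y},\quad 0<y\leq1 .
$$
This agrees with the radial eigenvalue distribution of lag-one sample autocovariance matrices obtained by Bose and Hachem \cite[Theorem 2]{BoH}, at aspect ratio one.
\end{Example}

\begin{Remark}
By (\ref{cumZ}), $\kappa_4(Z,Z,Z^*,Z^*)=\int t^2d\sigma$. So $Z$ is $R$-diagonal only when $\eta$ is a semicircle law. In the other cases, the formula of Haagerup and Larsen \cite{HL} and the results on freely infinitely divisible $R$-diagonal elements in \cite{KPZ} do not apply to it.
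\end{Remark}

\end{document}
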